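# Negative Probabilities in Kernelized Discriminative Models

Claude

*Autonomous unpublished manuscript*

**Abstract—** The kernelized discriminative model of Xu and Zheng turns a kernel into class probabilities that sum to one but may be negative. We ask how large the negative mass can be. We first prove a universality theorem: every law with zero mean and unit variance is the limiting law of the rescaled values of projection kernels. It follows that the worst-case negative mass at H-score $h$ is exactly $(\sqrt{1+2h}-1)/2$, even for the optimal kernels built from maximal correlation functions. For kernels of rank $d\ge4$, we give a bound that is attained precisely when $\mathbb R^d$ contains a tight spherical 4-design. The worst cases in ranks 6 and 22 are $20/27$ and $504/275$, and come from the Schläfli and McLaughlin configurations. Finally, we find the worst case for every number of classes. For binary labels it is $1/16$.

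## I. Introduction

A classifier is often expected to report class probabilities along with its decision. For kernel methods, Xu and Zheng [1] proposed the kernelized discriminative model (KDM). They showed that it reproduces the decision of a strongly regularized support vector machine on balanced data, and that it equals the true posterior for the maximal correlation kernel. They also noted that a KDM can take negative values. This can happen even when we keep just the leading maximal correlation functions, which is the best choice of a given rank under their information measure, the H-score. The same defect is known for truncated expansions in correspondence analysis [2], and models have been designed to avoid negative outputs [3]. To our knowledge, its largest possible size has not been determined.

Related extremal problems have been studied in geometry. König and Tomczak-Jaegermann [4] stated a bound on the mean absolute entry of a projection. It was proved by Bukh and Cox [5] and by Deręgowska and Lewandowska [6], extended to other moments by Glazyrin [7], and recently improved in certain even dimensions by Sivashankar, Tang, and Wakhare [8]. These bounds do not distinguish positive entries from negative ones. Among constructions, equiangular tight frames give projections with off-diagonal entries of equal modulus [9], and two-weight codes give other particular two-valued patterns [10]. Goldberg and Shaked-Monderer [11] used generalized quadrangles to show that negative entries can carry almost all the Frobenius norm of a positive semidefinite matrix.

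In this paper, we bound the negative mass of a KDM by the H-score, by the rank, and by the number of classes. We first show that, at high rank, the values of a projection kernel can approximate any law with the correct mean and variance. This gives the exact worst case at every H-score. We then prove a rank bound that improves the one available from [4]–[8] in every rank $d\ge4$, and we characterize equality. Last, we solve the problem for each number of classes.

## II. Preliminaries and Notations

The data $X$ and label $Y$ take values in finite alphabets $\mathcal X,\mathcal Y$, with positive marginals. A prime on a random variable denotes an independent copy. We write $t^+\triangleq\max\{t,0\}$ and $t^-\triangleq\max\{-t,0\}$.

### A. Kernels and H-score

The *projection kernel* of a feature subspace is $k(x,x')=\langle f(x),f(x')\rangle$, where $f=(f_1,\dots,f_d)$ is an orthonormal basis of the subspace in $L^2(P_X)$. We call it *centered* if $\mathbb E[f(X)]=0$. In that case,
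$$\mathbb E[k(X,X')]=0,\qquad \mathbb E[k(X,X')^2]=d.\tag{1}$$

For any kernel $k$, subtracting the mean from its feature map gives a zero-mean map $\nu$ and a kernel $\tilde k(x,x')=\langle\nu(x),\nu(x')\rangle$.

**Definition 1.** A kernel is *normalized, of rank at most $d$,* if we can take $\nu\colon\mathcal X\to\mathbb R^d$ with $\Lambda_\nu\triangleq\mathbb E[\nu(X)\nu(X)^{\mathrm T}]\preceq I$.

Every projection kernel is normalized, whether centered or not. Some normalization is necessary, since scaling up a kernel can make its KDM arbitrarily negative.

With $\mu(y)\triangleq\mathbb E[\nu(X)\mid Y=y]$, the *H-score* is $\mathscr H(k)\triangleq\frac12\mathbb E\|\mu(Y)\|^2$. For projection kernels this agrees with [1].

### B. KDM and Negative Mass

The KDM of $k$ is
$$P^{(k)}_{Y|X}(y|x)=P_Y(y)L(x,y),\qquad L(x,y)\triangleq1+\langle\nu(x),\mu(y)\rangle .\tag{2}$$
For a centered projection kernel, this is the least-squares fit of the label indicators by the features and a constant.

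**Definition 2 (Negative Mass).**
$$\mathscr N(k)\triangleq\sum_{x,y}P_X(x)\bigl[P^{(k)}_{Y|X}(y|x)\bigr]^-=\mathbb E_{P_XP_Y}[L^-].$$

Equivalently, $\mathscr N(k)$ is the average total variation distance from the KDM output to the nearest probability vector.

### C. Truncated Maximal Correlation Kernel

The modal decomposition [12] is the singular value expansion
$$\frac{P_{X,Y}(x,y)}{P_X(x)P_Y(y)}=1+\sum_{i}\sigma_if_i^*(x)g_i^*(y),\qquad\sigma_1\ge\sigma_2\ge\cdots,$$
with $\sigma_i=0$ beyond the last mode. When $\sigma_d>\sigma_{d+1}$, let $k_d^*$ be the projection kernel of $f_1^*,\dots,f_d^*$. It maximizes the H-score in rank $d$, with $\mathscr H(k_d^*)=\frac12\sum_{i\le d}\sigma_i^2$. Its function $L$ is the expansion above truncated after $d$ modes.

### D. Isotropic Vectors and Spherical Designs

**Fact 1** ([5]; [7, Theorem 4]). Let $r\ge2$ and $n=r(r+1)/2$. If a random vector $\xi$ satisfies $\mathbb E[\xi\xi^{\mathrm T}]=I_r$, then
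$$\mathbb E|\langle\xi,\xi'\rangle|\le\frac rn\Bigl(1+\frac{n-1}{\sqrt{r+2}}\Bigr).$$

The bound also holds when $\Lambda\triangleq\mathbb E[\xi\xi^{\mathrm T}]\preceq I_r$. To see this, replace $\xi$ with probability $\epsilon$ by a vector with second moment $(I-(1-\epsilon)\Lambda)/\epsilon$, and let $\epsilon\to0$.

A finite subset of the unit sphere is a *spherical $t$-design* if it averages polynomials of degree at most $t$ exactly. A 4-design in $\mathbb R^d$ is *tight* if it has $d(d+3)/2$ points.

**Fact 2** ([13]). A set of $d(d+3)/2$ unit vectors in $\mathbb R^d$ is a tight 4-design if and only if only two inner products occur between distinct vectors. These are then $1/(\kappa+1)$ and $-1/(\kappa-1)$, where $\kappa=\sqrt{d+3}$. Examples are the 27-point Schläfli configuration in $\mathbb R^6$ and the 275-point McLaughlin configuration in $\mathbb R^{22}$.

## III. Universality and the H-score Bound

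In this section, we reduce the problem to the law of $k(X,X')$, and then determine which limiting laws are possible.

### A. From Labels to Kernel Values

The following property identifies the worst label. It also shows that every centered projection kernel is the optimal kernel of some task. Its proof is in Appendix A.

**Property 1.**

1. Every kernel satisfies $\mathscr N(k)\le\mathbb E[(1+\tilde k(X,X'))^-]$, with equality when $Y=X$.
2. Let $k$ be a centered projection kernel of rank $d$, and let $0<\sigma<1$. There is a joint distribution with $P_Y=P_X$ for which $\sigma_1=\dots=\sigma_d=\sigma>\sigma_{d+1}$, $k_d^*=k$, and $L=1+\sigma k$.

### B. The Values of a Projection Kernel

By (1), the variable $k(X,X')/\sqrt d$ has zero mean and unit variance. It obeys other constraints too. For example, $\mathbb E[k(X,X')^j]=\|\mathbb E[f(X)^{\otimes j}]\|^2\ge0$ for every $j$, so it is never negatively skewed. Our first theorem, proved in Appendix B, shows that these further constraints disappear in the limit.

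**Theorem 1 (Universality).** *Let $W$ be any real random variable with zero mean and unit variance. There are centered projection kernels $k_d$ of rank $d=1,2,\dots$, on finite alphabets with uniform $P_X$, such that*
$$k_d(X,X')/\sqrt d\longrightarrow W\quad\text{in distribution}.$$

Taking $\sigma=\sqrt{2h/d}$ in Property 1 transfers this statement to the KDM.

**Corollary 1.** *Consider any law with mean $1$ and variance $2h\in(0,\infty)$. For $d>2h$ there are joint distributions with $\mathscr H(k_d^*)=h$ such that, under $P_XP_Y$, the law of $L$ converges to the given law as $d\to\infty$.*

### C. Negative Mass at a Given H-score

We can now find the worst case at every H-score. The upper bound below is an application of the Cauchy–Schwarz inequality, and the substance of the theorem is its sharpness. The proof is in Appendix C.

**Theorem 2.** *Every normalized kernel with $\mathscr H(k)=h>0$ satisfies*
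$$\mathscr N(k)<\frac{\sqrt{1+2h}-1}{2}.\tag{3}$$
*For every $h>0$, the right side is the supremum of $\mathscr N(k_d^*)$ over all $d$ and all joint distributions with $\mathscr H(k_d^*)=h$.*

Thus the negative mass is below half the H-score, and the factor $1/2$ is optimal as $h\to0$. Choosing the features optimally does not improve the worst case. Neither does a small maximal correlation, since the examples have $\sigma_1=\sqrt{2h/d}\to0$.

## IV. Kernels of a Given Rank

We now fix the rank. Let $k$ be normalized, of rank at most $d$, and put $Z\triangleq\nu(X)$, so that $\mathbb E[Z]=0$ and $\mathbb E[ZZ^{\mathrm T}]\preceq I_d$. Define the convex function
$$F(\lambda)\triangleq\mathbb E\bigl[(\lambda+\langle Z,Z'\rangle)^-\bigr].$$
By Property 1, we have $\mathscr N(k/\lambda)\le F(\lambda)/\lambda$ for $\lambda>0$, with equality when $Y=X$.

### A. Shrunken Kernels

We first bound $F$ at special values of $\lambda$. The proof, in Appendix D, uses a cubic majorant.

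**Proposition 1.** *Let $a,u\in(0,1)$ satisfy $\gamma\triangleq\frac{2u}{u+a}+\frac u{1+u}\in(1,2)$, and set*
$$\lambda_1\triangleq\frac{du(\gamma-1)}\gamma,\qquad\alpha\triangleq\frac{a^2+(1+2a)/d}{(u+a)^2(1+u)}.$$
*Then $F(\lambda_1)\le\alpha(du-\lambda_1)$. Equality forces $\mathbb E[ZZ^{\mathrm T}]=I$ and, almost surely, $\|Z\|^2=d$ and $\langle Z,Z'\rangle/d\in\{1,a,-u\}$. Equality holds if $Z/\sqrt d$ is uniform on a spherical 3-design with inner products $a$ and $-u$.*

For each prime power $q$, the generalized quadrangle of order $(q,q^2)$ gives such a 3-design in dimension $q(q^2-q+1)$, with $a=1/q^2$ and $u=1/q$ [14, Table 1]. Here $\gamma=\frac{2q+1}{q+1}$ and $\alpha=\frac{q(q^2+1)}{(q+1)(q^3+1)}$. Since $\alpha(du-\lambda_1)/\lambda_1=\alpha/(\gamma-1)$, we obtain an infinite family of exact values.

**Corollary 2.** *Let $q$ be a prime power, $d=q(q^2-q+1)$, and $\lambda=d/(2q+1)$. Over all joint distributions and all normalized kernels of rank at most $d$,*
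$$\max\mathscr N(k/\lambda)=\frac{q^2+1}{q^3+1}.$$

### B. The Rank Bound

To reach $\lambda=1$, we bound $F$ at one point on each side of $1$ by the same affine function.

**Theorem 3.** *Let $d\ge4$. Every normalized kernel of rank at most $d$ satisfies*
$$\mathscr N(k)\le\frac{(d-1)(d+2)\bigl(\sqrt{d+3}-1\bigr)}{2d(d+3)}.\tag{4}$$
*Equality forces $\nu(X)/\sqrt d$ to be uniform on a tight spherical 4-design. Conversely, every such design gives equality with $Y=X$. In particular, the largest negative mass is $20/27$ in rank $6$ and $504/275$ in rank $22$.*

*Proof.* Let $\kappa=\sqrt{d+3}$, $a=1/(\kappa+1)$, and $u=1/(\kappa-1)$. The parameters of Proposition 1 become
$$\gamma=1+\frac2\kappa,\qquad\lambda_1=\frac{2d}{(\kappa-1)(\kappa+2)},\qquad\alpha=\frac{(\kappa+2)(\kappa-1)^3}{2d\kappa^2}.$$
The condition $\lambda_1>1$ is equivalent to $\kappa^2-\kappa-4>0$, which holds for $d\ge4$. Define the convex function $G(\lambda)\triangleq F(\lambda)-\alpha(du-\lambda)$. Proposition 1 gives $G(\lambda_1)\le0$.

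For the second point, take $\lambda_0\triangleq d/(d+2)<1$. We apply to $Z$ the classical lift from tight 4-designs to equiangular lines [13]. With $r=d+1$ and $n=r(r+1)/2$, let
$$\xi=\begin{cases}(\sqrt r,\,0)&\text{with probability }1/n,\\[2pt] \sqrt{\tfrac n{n-1}}\,(\sqrt{\lambda_0},\,Z)&\text{otherwise.}\end{cases}$$
Since $r/n+\lambda_0=1$ and $\mathbb E[Z]=0$, we have $\mathbb E[\xi\xi^{\mathrm T}]\preceq I_r$. The inner product between vectors of the two types is $\sqrt{rn\lambda_0/(n-1)}=r/\kappa$. Fact 1 therefore reads
$$\frac r{n^2}+\frac{2(n-1)}{n^2}\cdot\frac r\kappa+\frac{n-1}n\,\mathbb E|\lambda_0+\langle Z,Z'\rangle|\le\frac rn\Bigl(1+\frac{n-1}\kappa\Bigr).$$
Hence the expectation is at most $\frac rn(1+\frac{n-2}\kappa)$. It also equals $\lambda_0+2F(\lambda_0)$, so
$$F(\lambda_0)\le\frac{(2-d)\kappa+d^2+3d-2}{2\kappa(d+2)}=\frac{(\kappa+2)(\kappa-1)^3}{2\kappa(d+2)}=\alpha(du-\lambda_0),$$
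where we used $du-\lambda_0=d\kappa/(d+2)$. Thus $G(\lambda_0)\le0$, and convexity gives $G(1)\le0$. Therefore
$$\mathscr N(k)\le F(1)\le\alpha(du-1)=\frac{(\kappa^2-4)(\kappa^2-1)(\kappa-1)}{2d\kappa^2},$$
which is (4).

Suppose equality holds. Then $G(1)=0$, and convexity forces $G(\lambda_1)=0$. By Proposition 1, $\Theta\triangleq Z/\sqrt d$ is a unit vector with covariance $I/d$, and $T\triangleq\langle\Theta,\Theta'\rangle$ lies in $\{1,a,-u\}$. For each $\theta$ in the support of $\Theta$,
$$\mathbb P(\Theta'=\theta)(1-a)(1+u)=\mathbb E[(T-a)(T+u)\mid\Theta=\theta]=\frac1d-au.$$
This gives $\mathbb P(\Theta'=\theta)=2/(d(d+3))$. By Fact 2, $\Theta$ is uniform on a tight 4-design.

Conversely, let $Z/\sqrt d$ be uniform on a tight 4-design. Then $F(\lambda)=\mathbb P(T=-u)(du-\lambda)$ on $[0,du]$. Equality in Proposition 1 shows that $\mathbb P(T=-u)=\alpha$. Taking $X=Y=Z$ gives equality in (4). ∎

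By Property 1 with $\sigma\to1$, the values $20/27$ and $504/275$ are also the suprema for $k_6^*$ and $k_{22}^*$. For general $d$, Theorem 1 with $W=\pm1$ and $Y=X$ gives negative mass $(\frac12-o(1))\sqrt d$. Hence (4) is asymptotically exact.

**Remark 1.** Some restriction on $d$ is needed. For $d=1$ the right side of (4) vanishes. However, a feature equal to $\pm\sqrt2$ with probability $1/4$ each, and to zero otherwise, has $F(1)=1/8$.

### C. Relationship to Projection Constants

Applying Fact 1 directly to $\xi=(1,Z)$ gives
$$\mathscr N(k)\le\frac{d(\sqrt{d+3}-1)}{2(d+2)}.$$
The bound (4) is this quantity multiplied by $1-\frac4{d^2(d+3)}$. The gain is small, of order $d^{-5/2}$, but it exceeds the superexponentially small gain available from [8, Theorem 4.6]. Moreover, Fact 1 is sharp for $r=7$ and $r=23$, where it gives $3/4$ and $11/6$. No improved estimate of those projection constants could therefore give the exact values by this direct route.

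## V. The Number of Classes

Finally, we fix the number of classes and allow any rank. The proof is in Appendix E.

**Theorem 4.** *Let $m\ge2$. Over all joint distributions with $|\mathcal Y|=m$ and all normalized kernels,*
$$\max\mathscr N(k)=\frac1{2m}\max_J\Bigl(\sqrt{(m-1)\,\mathbb E[J(m-J)]}-\mathbb E[J]\Bigr),\tag{5}$$
*where $J$ ranges over random variables on $\{0,\dots,m-1\}$. The maximum is attained by a centered projection kernel with balanced labels. It equals $1/16$ for $m=2$. In general it is at most $(\sqrt m-1)/4$, with equality if and only if $m$ is a perfect square.*

For example, regress a $\{0,1\}$-valued response on any features and an intercept by least squares. The fitted values are then at average distance at most $1/16$ from $[0,1]$, and this constant is attained.

## VI. Conclusion

We have determined the worst-case negative mass of the KDM at every H-score, for every number of classes, and in ranks 6 and 22. The universality theorem shows more generally that the H-score constrains the limiting law of $L$ only through its variance, even for optimal features. The exact worst case in the other ranks $d\ge4$ remains open, unless a tight 4-design exists there.

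## Appendix

### A. Proof of Property 1

We have $L(x,y)=\mathbb E[1+\tilde k(x,X)\mid Y=y]$. The first claim follows from Jensen's inequality for $t\mapsto t^-$.

For the second, choose $\sigma_0\in(0,\sigma)$ with $(\sigma-\sigma_0)\max|k|\le1-\sigma$, and define
$$P_{X,Y}(x,y)=P_X(x)P_X(y)\bigl(1-\sigma_0+(\sigma-\sigma_0)k(x,y)\bigr)+\sigma_0P_X(x)\mathbb 1_{\{x=y\}}.$$
This is nonnegative and symmetric, with both marginals equal to $P_X$. On zero-mean features, its conditional expectation operator is $\sigma_0I+(\sigma-\sigma_0)\Pi$, where $\Pi$ is the projection with kernel $k$. Its singular values are $\sigma$ on the range of $\Pi$ and $\sigma_0$ on the complement. The claims follow. ∎

### B. Proof of Theorem 1

We use the quadratic Wasserstein metric on laws. Convergence in this metric means convergence in distribution together with convergence of second moments.

Let $\chi_j(v)=(-1)^{\langle j,v\rangle}$ denote the characters of $\mathbb F_2^b$. Call a function $\phi$ *admissible* if $\phi=\sum_{j\ne0}c_j\chi_j$ with all $c_j\ge0$. Its law is that of $\phi(U)$ with $U$ uniform. Let $\mathcal P$ be the closure of the set of these laws, over all $b$.

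Steps 1 and 2 show that $\mathcal P$ contains every zero-mean law of finite variance. The kernel $\phi(v+v')$ has eigenvalues $c_j$, so it is usually not a multiple of a projection. Steps 3 and 4 make the nonzero eigenvalues equal while preserving the law in the limit.

*Step 1: Two-point laws.* Let $q$ be a power of two, and let $S\subset\mathbb F_q^4$ be the set of nonzero zeros of an elliptic quadratic form. Then $S\cup\{0\}$ is a union of $q^2+1$ lines through the origin, and each linear hyperplane contains at most $q+1$ of them (see, e.g., [10]).

A nontrivial additive character of $\mathbb F_q^4$ has the form $\chi(\ell(z))$, where $\chi$ is a nontrivial character of $\mathbb F_q$ and $\ell\ne0$ is $\mathbb F_q$-linear. Its sum over the nonzero points of a line is $q-1$ if the line lies in $\ker\ell$, and $-1$ otherwise. Its sum over $S$ is thus at most $q(q+1)-(q^2+1)=q-1$. It follows that
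$$\psi\triangleq1-\mathbb 1_S+q\,\mathbb 1_{\{0\}}$$
has nonnegative Fourier coefficients. Since $|S|=(q-1)(q^2+1)$, each of
$$\mathbb E[\psi],\quad\mathbb E[\psi^2],\quad\mathbb P(\psi=1),\quad\mathbb P(\psi\ne0)$$
equals $1-1/q+O(q^{-2})$.

Fix $\beta\in(0,1)$, and let $\Psi$ be the tensor power of $\psi$ with $\lfloor q\ln(1/\beta)\rfloor$ factors. The four corresponding quantities for $\Psi$ all tend to $\beta$ as $q\to\infty$. The function $\Psi-\mathbb E[\Psi]$ is admissible, so $\mathcal P$ contains the centered Bernoulli$(\beta)$ law. Multiplying by nonnegative constants gives every zero-mean law on at most two points.

*Step 2: Mixtures.* Again let $q$ be a power of two, and let $\ell_0,\dots,\ell_q$ be the lines through the origin of $\mathbb F_q^2$. Given admissible $\phi_0,\dots,\phi_q$, set
$$\phi(z,v_0,\dots,v_q)\triangleq\sum_{i=0}^q\mathbb 1_{\ell_i}(z)\,\phi_i(v_i).$$
Subgroup indicators have nonnegative Fourier coefficients, so $\phi$ is admissible. Its second moment is $q^{-1}\sum_i\mathbb E[\phi_i^2]$. Conditional on $z\neq0$, an event of probability $1-q^{-2}$, its law is the uniform mixture of the laws of the $\phi_i$.

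Now repeat finitely many fixed admissible functions in prescribed limiting proportions, and let $q\to\infty$. This shows that $\mathcal P$ is convex. Every finitely supported zero-mean law is a finite mixture of zero-mean laws on at most two points. By density, $\mathcal P$ contains every zero-mean law of finite variance.

*Step 3: Sign kernels.* We use a variant of the Steiner construction [9]. For a prime $p$, let $\mathcal L$ be the set of affine lines in $\mathbb F_p^3$, so that $|\mathcal L|=p^2(p^2+p+1)$. On $\mathbb F_p^3\times\{\pm1\}^{\mathcal L}$ with the uniform distribution, the features
$$f_\ell(z,s)\triangleq p\,s_\ell\,\mathbb 1_{\{z\in\ell\}},\qquad\ell\in\mathcal L,$$
are orthonormal with zero mean. When $z\ne z'$, their kernel equals $p^2s_\ell s'_\ell$, where $\ell$ is the line through $z$ and $z'$. After division by $\sqrt{|\mathcal L|}$, the kernel therefore converges in distribution to a uniform sign as $p\to\infty$.

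The ratio of consecutive primes tends to one. Hence the rank of such a kernel can be chosen asymptotic to any prescribed quantity tending to infinity.

*Step 4: Equalizing the eigenvalues.* Let $\phi=\sum_{j\ne0}c_j\chi_j$ on $\mathbb F_2^b$, with every $c_j>0$ and $\sum_jc_j^2=1$. For nonzero $j,v$, define $B_{jv}\triangleq\mathbb 1_{\{\chi_j(v)=-1\}}$. Each row of $B$ sums to $M\triangleq2^{b-1}$, and $BB^{\mathrm T}=2^{b-2}(I+\mathbf 1\mathbf 1^{\mathrm T})$. Thus $B$ is invertible, and there are real numbers $w_v$ with
$$\sum_vB_{jv}w_v=2\ln c_j\qquad\text{for all }j\ne0.$$

For each $v\ne0$, take a kernel $k^{(v)}$ from Step 3 on its own alphabet, with rank $r_v\sim te^{w_v}$ as $t\to\infty$. On the product alphabet, define
$$K_j\triangleq\prod_{v:B_{jv}=1}k^{(v)},\qquad K\triangleq\sum_{j\ne0}K_j .$$
Each $K_j$ is the projection kernel of a tensor product of zero-mean subspaces. Its rank is
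$$D_j=\prod_{v:B_{jv}=1}r_v\sim c_j^2\,t^M.$$
Distinct $j$ use distinct nonempty sets of factors, so these subspaces are mutually orthogonal and have zero mean. Therefore $K$ is a centered projection kernel of rank $D=\sum_jD_j\sim t^M$.

Let $\varepsilon_v$ be independent uniform signs. By Step 3 and independence of the factors, evaluating at $(X,X')$ gives
$$\frac{K}{\sqrt D}=\sum_{j\ne0}\sqrt{\frac{D_j}D}\prod_{v:B_{jv}=1}\frac{k^{(v)}}{\sqrt{r_v}}\ \longrightarrow\ \sum_{j\ne0}c_j\prod_{v:B_{jv}=1}\varepsilon_v=\phi(U)$$
in distribution, where $U\triangleq\sum_{v:\varepsilon_v=-1}v$. The vector $U$ is uniform on $\mathbb F_2^b$, being the image of a uniform binary vector under a surjective linear map.

To obtain rank exactly $d$, choose $t=t(d)$ so that $D\le d$ and $D/d\to1$. Then append $d-D$ independent uniform signs as new features. The added kernel has second moment $d-D=o(d)$, so the limit is unchanged. By (1), the second moments converge as well.

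Finally, by Step 2 and a small perturbation of the coefficients, the laws treated in Step 4 are dense among laws with zero mean and unit variance. By the triangle inequality, the distance from the law of $W$ to the set of laws achievable in rank $d$ tends to zero. ∎

### C. Proof of Theorem 2

Put $c\triangleq\sqrt{1+2h}>1$. From (2),
$$\mathbb E_{P_XP_Y}[L]=1,\qquad\mathbb E_{P_XP_Y}[L^2]=1+\mathbb E[\mu(Y)^{\mathrm T}\Lambda_\nu\mu(Y)]\le c^2.$$
Hence $1+2\mathscr N(k)=\mathbb E_{P_XP_Y}|L|\le c$. Equality would force $|L|=c$ everywhere. This is impossible, because $\mathbb E_{P_{X,Y}}[L]=1+2h=c^2>c$. This proves (3).

For sharpness, apply Corollary 1 to the law that takes the values $\pm c$ with probabilities $(1\pm1/c)/2$. It has mean $1$ and variance $2h$. The variables $L$ have bounded second moments and are therefore uniformly integrable. Consequently,
$$\mathscr N(k_d^*)\longrightarrow c\cdot\frac{1-1/c}2=\frac{c-1}2 .\qquad∎$$

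### D. Proof of Proposition 1

Write $Z=\sqrt d\,R\,\Theta$ with $R\ge0$ and $\|\Theta\|=1$, choosing a fixed $\Theta$ when $Z=0$. Let $T\triangleq\langle\Theta,\Theta'\rangle$.

The function $s\mapsto(du-\lambda_1)(s/(du))^\gamma$ is convex and nonnegative for $s\ge0$. Its tangent at $s=du$ is $s-\lambda_1$, so it dominates $(s-\lambda_1)^+$. Taking $s=dRR'T^-$ gives
$$(\lambda_1+\langle Z,Z'\rangle)^-\le(du-\lambda_1)(RR')^\gamma(T^-/u)^\gamma.\tag{6}$$

Next, consider
$$g(t)\triangleq(t-a)^2(1-t)=a^2-(2a+a^2)t+(1+2a)t^2-t^3,$$
which is nonnegative on $[-1,1]$. The function
$$\ln g(-e^x)=2\ln(e^x+a)+\ln(1+e^x)$$
is strictly convex and has slope $\gamma$ at $x=\ln u$. Therefore
$$(t^-/u)^\gamma\le g(t)/g(-u)\qquad\text{on }[-1,1],\tag{7}$$
with equality exactly at $t\in\{1,a,-u\}$.

It remains to bound $\mathbb E[(RR')^\gamma g(T)]$. The odd powers in $g$ have negative coefficients and can be dropped, since
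$$\mathbb E[(RR')^\gamma T^i]=\bigl\|\mathbb E[R^\gamma\Theta^{\otimes i}]\bigr\|^2\ge0.$$

For the even powers we follow [7, proof of Theorem 2]. Since $\mathbb E[R^2]\le1$ and $\gamma<2$, we have $\mathbb E[(RR')^\gamma]\le1$, with equality only if $R=1$ almost surely. Also, $\mathbb E[R'^2T^2\mid Z]\le1/d$. The inequality
$$2(RR')^\gamma\le R^{2\gamma-2}R'^2+R^2R'^{\,2\gamma-2}$$
and symmetry then give
$$\mathbb E[(RR')^\gamma T^2]\le\mathbb E[R^{2\gamma-2}]/d\le1/d.$$
Hence $\mathbb E[(RR')^\gamma g(T)]\le a^2+(1+2a)/d=\alpha\,g(-u)$. Combining this with (6) and (7) proves the bound.

Equality forces $R=1$. Then $\mathbb E[ZZ^{\mathrm T}]\preceq I$ has trace $d$ and so equals $I$. Equality in (7) gives $T\in\{1,a,-u\}$.

Conversely, on a 3-design with these inner products, we have $R=1$, $\mathbb E[T]=\mathbb E[T^3]=0$, and $\mathbb E[T^2]=1/d$. Every step above is then an equality. ∎

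### E. Proof of Theorem 4

*Upper bound.* Let $\pi(x)\in\mathbb R^m$ be the KDM output, and let $e_y$ denote the coordinate vectors. With $b_y\triangleq\mathbb E[\nu(X)\mathbb 1_{\{Y=y\}}]$, we have $\pi_y(x)=P_Y(y)+\langle\nu(x),b_y\rangle$. Since $\Lambda_\nu\preceq I$,
$$\mathbb E[\pi_y(X)^2]\le P_Y(y)^2+\|b_y\|^2=\mathbb E[\pi_y(X)\mathbb 1_{\{Y=y\}}].$$
Thus $z\triangleq2\pi(X)-e_Y$ satisfies $\mathbb E\|z\|^2\le1$. Its coordinates sum to one, so $w\triangleq z-\mathbf 1/m$ satisfies $\mathbb E\|w\|^2\le(m-1)/m$.

Let $S$ be the set of negative coordinates of $z$. Put $J\triangleq|S|\le m-1$ and $v_S\triangleq\mathbb 1_S-(J/m)\mathbf 1$, so that $\|v_S\|^2=J(m-J)/m$. Since $2\pi(X)\ge z$ coordinatewise,
$$2\sum_y\pi_y(X)^-\le-\sum_{y\in S}z_y=-\langle w,v_S\rangle-\frac Jm.$$
Taking expectations and applying the Cauchy–Schwarz inequality gives the upper bound in (5).

*Attainment.* Let $J$ maximize (5). The maximum is positive, as a Bernoulli variable with small mean shows, so $\mathbb E[J(m-J)]>0$. Take $Y$ uniform and independent of $J$, let $S$ be a uniform $J$-element subset of $\mathcal Y\setminus\{Y\}$, and set $X=(Y,S)$. Define
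$$\eta\triangleq\sqrt{\frac{m-1}{\mathbb E[J(m-J)]}},\qquad z\triangleq\frac{\mathbf 1}m-\eta v_S,\qquad\pi\triangleq\frac{e_Y+z}2 .$$
Then $\mathbb E\|z\|^2=1$, and $\mathbb E[\pi]=\mathbf 1/m$ by symmetry.

The matrix $C\triangleq\mathbb E[(e_Y-\pi)\pi^{\mathrm T}]$ is invariant under permutations of the labels, so it is a linear combination of $I$ and $\mathbf 1\mathbf 1^{\mathrm T}$. Its column sums vanish, and its trace is $\frac14(1-\mathbb E\|z\|^2)=0$. Hence $C=0$.

It follows that $\pi_y-1/m$ is the projection of $\mathbb 1_{\{Y=y\}}$ onto the span of the zero-mean features $\pi_{y'}-1/m$, $y'\in\mathcal Y$. Thus $\pi$ is the KDM of the projection kernel of this span. Since $\pi_y=z_y/2$ for $y\in S$,
$$\mathscr N(k)\ge-\frac12\,\mathbb E\Bigl[\sum_{y\in S}z_y\Bigr]=\frac{\eta\,\mathbb E[J(m-J)]-\mathbb E[J]}{2m},$$
which is the value in (5).

*Evaluation.* For $m=2$, the value is $\max_{0\le p\le1}(\sqrt p-p)/4=1/16$.

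In general, put $x=\mathbb E[J]$. Then $\mathbb E[J(m-J)]\le x(m-x)$, with equality only for constant $J$. By the Cauchy–Schwarz inequality,
$$\sqrt{(m-1)x(m-x)}+\Bigl(\frac m2-x\Bigr)\le\sqrt m\cdot\frac m2,$$
with equality only at $x=(m-\sqrt m)/2$. This gives the bound $(\sqrt m-1)/4$. It is attained exactly when $(m-\sqrt m)/2$ is an integer, that is, when $m$ is a perfect square. ∎
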